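\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathbf{T}}
\newcommand{\That}{\widehat{\mathbf{T}}}
\newcommand{\Tbar}{\overline{\mathbf{T}}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\ps}{{\pi^\star}}
\newcommand{\Vs}{V^\star}
\newcommand{\ns}{\nu_\star}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\nrm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}

\title{\bf Instance-optimality of variance-reduced $Q$-learning:\\
A short proof via an explicit comparison point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamaru, Xia, Wainwright and Jordan showed that one variance functional
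governs $\ell_\infty$-estimation of the optimal $Q$-function of a
discounted Markov decision process: it bounds the local minimax risk
from below, and variance-reduced $Q$-learning attains it up to
logarithmic factors. We give short, self-contained proofs of both
statements. For the upper bound, we compare the iterates of each epoch
with an explicit linear function of the noise. This removes the random
fixed point of the epoch, the worst-case analysis needed to locate it,
and the division of the run into two phases. For the lower bound, one
perturbation and one Bellman inequality suffice. The proofs also need
fewer hypotheses. In particular, no warm start is required, and an
extra factor $(1-\gamma)^{-\beta}$ disappears from the sample size.
\end{abstract}

\section{Introduction}

The minimax rate for estimating an optimal $Q$-function from a
generative model is well understood~\cite{AMK13}, and variance-reduced
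methods achieve it~\cite{SWW18,Wai19b}. Individual problems can be far
easier than this rate indicates. Building on a study of policy
evaluation~\cite{KPR20}, Khamaru, Xia, Wainwright and
Jordan~\cite{KXWJ} quantified the difference. Their Theorem~1 is an
instance-dependent lower bound, and their Theorem~2 is a matching
guarantee for the variance-reduced $Q$-learning algorithm (VR-QL) of
Wainwright~\cite{Wai19b}.

Instance-dependent guarantees have since been obtained for other
procedures, including averaged $Q$-learning~\cite{LYL23}, recursive
variance reduction in Banach spaces~\cite{MKW22}, and cascade
$Q$-learning with a single action~\cite{BM24}. For VR-QL with several
actions, we know of no proof simpler than that in~\cite{KXWJ}. There
the upper bound rests on eight lemmas, two of whose proofs are deferred
to the papers~\cite{Wai19b,KPR20}. The present paper proves both
theorems directly from the inequalities of Hoeffding, Bernstein and
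Pinsker.

\subsection{Some background}

Consider a Markov decision process (MDP) $\mathcal{P}=(P,r)$ with
finite state space $\mathcal{X}$, finite action space $\mathcal{U}$ and
discount factor $\gamma\in(0,1)$. Each pair $z=(x,u)$ has a next-state
distribution $P_z$ and a mean reward $r(z)$. We observe $N$ i.i.d.\
samples. The $i$th consists of mutually independent variables
$Z_i(z)\sim P_z$ and $R_i(z)\sim\mathcal{N}(r(z),\sigma_r^2)$, for all
$z$, where $\sigma_r\geq0$.\footnote{The rewards in~\cite{KXWJ} are
introduced as sub-Gaussian, but the proofs of both theorems there take
them to be Gaussian with variance $\sigma_r^2$. Our upper bound and its
proof hold unchanged for $\sigma_r$-sub-Gaussian rewards, with $\nu$
defined by~\eqref{EqnNu}.} The population and empirical Bellman
operators are
\[
\T(\theta)(z)=r(z)+\gamma\sum_yP_z(y)\max_u\theta(y,u),
\qquad
\That_i(\theta)(z)=R_i(z)+\gamma\max_u\theta(Z_i(z),u).
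\]
Both are $\gamma$-contractions in the $\ell_\infty$-norm. The target is
the fixed point $\ts=\theta(\mathcal{P})$ of $\T$, and we write
$\Vs(x)=\max_u\ts(x,u)$.

A policy $\pi:\mathcal{X}\to\mathcal{U}$ determines a stochastic matrix
and its resolvent:
\[
(\Pm^\pi\theta)(z)=\sum_yP_z(y)\,\theta(y,\pi(y)),
\qquad
\Um^\pi=(\Id-\gamma\Pm^\pi)^{-1}=\sum_{k\geq0}(\gamma\Pm^\pi)^k .
\]
The entries of $\Um^\pi$ are non-negative, and each row sums to
$H:=1/(1-\gamma)$. For all $\theta$ we have
$\T(\theta)\succeq r+\gamma\Pm^\pi\theta$. Equality holds if $\pi$ is
\emph{greedy} for $\theta$, meaning that $\pi(x)$ maximizes
$\theta(x,\cdot)$ for every $x$. The set $\Pi^\star$ of \emph{optimal}
policies consists of those with $\ts=r+\gamma\Pm^\pi\ts$. Call a state
$y$ \emph{reachable} if $P_z(y)>0$ for some $z$. Then $\pi$ is optimal
if and only if $\ts(y,\pi(y))=\Vs(y)$ at every reachable state.

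\subsection{Contributions of this paper}

\paragraph{The instance-dependent functional:}
The quantity identified in~\cite{KXWJ} is the entrywise standard
deviation $\nu(\pi)$ of $\Um^\pi(\That_1(\ts)-\ts)$. By independence,
\begin{equation}\label{EqnNu}
\nu^2(\pi)(z)=\sum_{z'}(\Um^\pi_{z,z'})^2\varphi^2(z'),
\qquad\text{where}\quad
\varphi^2(z):=\sigma_r^2+\gamma^2\Var_{P_z}(\Vs).
\end{equation}
We set $\ns:=\max_{\pi\in\Pi^\star}\|\nu(\pi)\|_\infty$.

\paragraph{Upper and lower bounds:}
An epoch of VR-QL approximately solves a randomly perturbed Bellman
equation. The proof in~\cite{KXWJ} linearizes this equation at its
exact solution. That solution is only implicitly defined, so it must
first be located near $\ts$. Doing so takes a complete worst-case
analysis of the algorithm, which is then followed by a second,
instance-dependent analysis.

We instead write down a candidate. If $W$ is the averaged Bellman noise
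at $\ts$ in the current epoch, the candidate is
\[
\tc=\ts+\Um^{\ps}W .
\]
Its distance from $\ts$ is controlled by Bernstein's inequality alone,
and does not depend on earlier epochs. We compare the iterates directly
with $\tc$. The linearization error of $\T$ is then needed only at this
one point, and contractivity suffices everywhere else. A single
recursion covers all epochs and both structural settings
of~\cite{KXWJ}.

For the lower bound, we use the transition and reward perturbations
of~\cite{KPR20,KXWJ} simultaneously, and replace their expansion of the
perturbed resolvent by one Bellman inequality.

Several other ingredients are borrowed. Subtracting an autoregressive
noise process from the iterates is a standard device for
$Q$-learning~\cite{Tsi94,Wai19a}. Our estimate of $\ns$ is a form of
the total variance bound of Azar et al.~\cite{AMK13}, and the quadratic
bound on the linearization error appears in Li et al.~\cite{LYL23}. The
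point $\tc$ is a Newton, or policy iteration, step in the sense
of~\cite{PB79}, and constructing a candidate before verifying it is in
the spirit of the primal--dual witness method~\cite{Wai09}. Everything
we need from these sources is proved below.

\paragraph{Notation:}
We write $\nrm{\cdot}$ for the $\ell_\infty$-norm. Squares of vectors
and the orders $\preceq,\succeq$ are entrywise. Throughout,
\[
D:=|\mathcal{X}||\mathcal{U}|,\qquad
s:=\max_z\ts(z)-\min_z\ts(z),\qquad
b:=\nrm{r}+\sigma_r\sqrt{1-\gamma}.
\]
Since $\nrm{\ts}\leq H\nrm{r}$, the span satisfies $s\leq2H\nrm{r}$.

\section{Main results}

We state each bound and then check that it contains the corresponding
theorem of~\cite{KXWJ}.

\subsection{Instance-dependent lower bounds}

The local minimax risk, adapted in~\cite{KPR20,KXWJ} from Cai and
Low~\cite{CL15}, is
\[
\mathfrak{M}_N(\mathcal{P})
=\sup_{\mathcal{P}'}\inf_{\widehat\theta}
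\max_{\mathcal{Q}\in\{\mathcal{P},\mathcal{P}'\}}
\sqrt N\;\Exs_{\mathcal{Q}}\nrm{\widehat\theta-\theta(\mathcal{Q})},
\]
where $\widehat\theta$ ranges over estimators based on $N$ samples.
There is nothing to prove if $\ns=0$.

\begin{theorem}\label{ThmLower}
If $\ns>0$ and $N\geq2\gamma^2H^2\max\{1,s^2/\ns^2\}$, then
$\mathfrak{M}_N(\mathcal{P})\geq\ns/12$.
\end{theorem}

\noindent The proof is in Section~\ref{SecLower}. Theorem~1
of~\cite{KXWJ} assumes
$N\geq\max\{2\gamma^2H^2,\,2H^2s^2/\nrm{\rho}^2\}$, where
$\gamma^2\rho^2$ is the contribution of the transitions to $\nu^2(\pi)$
for a maximizing policy $\pi$. As $\gamma\nrm{\rho}\leq\ns$, that
condition implies ours.

\subsection{Instance-dependent upper bounds}

\subsubsection{Variance-reduced $Q$-learning}

An epoch with input $\tb$, batch size $n$ and length $K$ first forms
the average $\Tbar$ of $n$ fresh empirical operators. It then sets
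$\theta_1=\tb$ and uses $K$ further fresh operators to compute
\begin{equation}\label{EqnUpdate}
\theta_{k+1}=(1-\alpha_k)\theta_k
+\alpha_k\big\{\That_k(\theta_k)-\That_k(\tb)+\Tbar(\tb)\big\},
\qquad \alpha_k=\frac{1}{1+(1-\gamma)k}.
\end{equation}
Its output is $\theta_{K+1}$. VR-QL runs $M$ epochs, the $m$th having
input $\tb_m$, batch size $N_m$ and output $\tb_{m+1}$.

Theorem~2 of~\cite{KXWJ} prescribes $M$ and asserts that suitable epoch
parameters exist. We keep its value of $M$, rounded up, and choose
\begin{equation}\label{EqnParams}
M=\Big\lceil\log_4\frac{N}{8H^2\log\big((16D/\delta)\log N\big)}\Big\rceil,
\qquad K=\Big\lfloor\frac{N}{4M}\Big\rfloor,
\qquad N_m=K+\lfloor4^{m-M-1}N\rfloor .
\end{equation}
Up to constants, these are the parameters used there, with $K$ samples
added to each batch. They consume at most $2MK+N/3\leq N$ samples.

\subsubsection{Non-asymptotic guarantees}

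Define the optimality gap
$\Delta=\min_{\pi\notin\Pi^\star}\nrm{\ts-r-\gamma\Pm^\pi\ts}$. For the
gap to make sense there must be at least two actions; the single-action
case is treated in Section~\ref{SecDiscussion}. To each of the two
settings of~\cite{KXWJ} we attach a radius $\kappa>0$.

\begin{description}
\item[Setting UNQ:] The set $\Pi^\star$ has a single element $\ps$. Put
$\kappa=\Delta$.
\item[Setting LIP:] There are $\ps\in\Pi^\star$ and a constant $L$ such
that, whenever $\pi$ is greedy for $\ts+v$,
\begin{equation}\label{EqnLip}
\nrm{(\Pm^\pi-\Pm^{\ps})v}\leq L\nrm{v}^2 .
\end{equation}
Put $\kappa=\max\{\Delta,1/(LH)\}$.
\end{description}

\begin{theorem}\label{ThmUpper}
There is a universal constant $c$ with the following property. Let
$|\mathcal{U}|\geq2$ and $\delta\in(0,1)$, and assume Setting UNQ or
Setting LIP. Suppose that $N\geq2$ satisfies
\begin{equation}\label{EqnSample}
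\frac{N}{(\log N)^2}\geq c\,\log(D/\delta)\,\frac{H^3b^2}{\kappa^2},
\end{equation}
and that $\nrm{\tb_1-\ts}\leq H\nrm{r}$. Then, with probability
exceeding $1-\delta$, VR-QL with parameters~\eqref{EqnParams} satisfies
\begin{equation}\label{EqnUpper}
\nrm{\tb_{M+1}-\ts}\leq
20\,\ns\sqrt{\frac{\log(8DM/\delta)}{N}}
+14\,\frac{s}{1-\gamma}\cdot\frac{\log(8DM/\delta)}{N}.
\end{equation}
\end{theorem}

\noindent The proof is in Section~\ref{SecUpper}.

\paragraph{Comparison with the original statement:}
The bound~\eqref{EqnUpper} is the conclusion of Theorem~2
in~\cite{KXWJ}. The sample size conditions there have, in place of
$b^2/\kappa^2$, the larger quantities
\[
(1+b)^2\max\{1,H^\beta/\Delta^2\}\quad\text{(UNQ)},
\qquad
(1+b)^2H^\beta\min\{L^2H^2,1/\Delta^2\}\quad\text{(LIP)},
\]
for some $\beta>0$. That theorem also assumes $\gamma\geq1/2$ and the
warm start $\nrm{\tb_1-\ts}\leq\sqrt H\nrm{r}$. Its hypotheses
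therefore imply ours, which in addition allow $\tb_1=0$.

\section{Proof of Theorem~\ref{ThmLower}}\label{SecLower}

Choose $\pi\in\Pi^\star$ and $\bar z$ with $\nu(\pi)(\bar z)=\ns$, and
put $w_z=\Um^\pi_{\bar z,z}\geq0$. Then $\sum_zw_z=H$ and
$\sum_zw_z^2\varphi^2(z)=\ns^2$. With $\lambda=1/(\ns\sqrt N)$ and
$f_z(y)=\gamma(\Vs(y)-\Exs_{P_z}\Vs)$, define an alternative
$\mathcal{P}'=(P',r')$ by
\[
P'_z(y)=P_z(y)\{1+\lambda w_zf_z(y)\},
\qquad r'(z)=r(z)+\lambda w_z\sigma_r^2 .
\]
Each $P'_z$ is a probability distribution, because $\Exs_{P_z}f_z=0$
and $|\lambda w_zf_z|\leq\lambda H\gamma s<1$. Note that
$\Exs_{P_z}f_z^2+\sigma_r^2=\varphi^2(z)$.

\paragraph{The instances are hard to distinguish:}
Kullback--Leibler divergence is additive over independent coordinates
and is at most the $\chi^2$-divergence. For one sample, the divergence
of $\mathcal{P}'$ from $\mathcal{P}$ is thus at most
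\[
\sum_z\lambda^2w_z^2\big(\Exs_{P_z}f_z^2+\tfrac12\sigma_r^2\big)
\leq\lambda^2\ns^2=1/N .
\]
By Pinsker's inequality, the total variation distance $\mathrm{TV}$
between the two laws of the $N$ samples is at most $1/\sqrt2$.

\paragraph{Their $Q$-functions are separated:}
Let $\theta'=\theta(\mathcal{P}')$ and $d=\theta'-\ts$. Subtracting
$\ts=r+\gamma\Pm^\pi\ts$ from
$\theta'\succeq r'+\gamma(\Pm')^\pi\theta'$ gives
\[
(\Id-\gamma\Pm^\pi)d\succeq
\big[r'-r+\gamma((\Pm')^\pi-\Pm^\pi)\ts\big]
+\gamma((\Pm')^\pi-\Pm^\pi)d .
\]
Since $\pi$ is optimal, entry $z$ of the bracket equals
$\lambda w_z\varphi^2(z)$. Each entry of the last term is at least
$-\gamma\nrm{d}/\sqrt N$, because
$\|P'_z-P_z\|_1\leq\lambda w_z\varphi(z)\leq\lambda\ns$. Multiplying
entry $z$ by $w_z$ and summing, we obtain
\[
\nrm{d}\geq d(\bar z)\geq\lambda\ns^2-\frac{\gamma H}{\sqrt N}\nrm{d}
\geq\frac{\ns}{\sqrt N}-\frac{\nrm{d}}{\sqrt2}.
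\]

Finally, every estimator satisfies
$\nrm{\widehat\theta-\ts}+\nrm{\widehat\theta-\theta'}\geq\nrm{d}$. As
in Le Cam's method, integrating against the minimum of the two laws
shows that its two risks sum to at least $(1-\mathrm{TV})\nrm{d}$.
Hence
\[
\mathfrak{M}_N(\mathcal{P})\geq
\frac12\cdot\frac{1-1/\sqrt2}{1+1/\sqrt2}\,\ns\geq\frac{\ns}{12},
\]
which is the claim. \qed

\section{Proof of Theorem~\ref{ThmUpper}}\label{SecUpper}

Write $\Um=\Um^{\ps}$, and denote the linearization error of the
Bellman operator by
\[
g(v):=\T(\ts+v)-\ts-\gamma\Pm^{\ps}v .
\]
For an epoch with batch average $\Tbar$, let $W:=\Tbar(\ts)-\ts$. We
use three lemmas. The first holds for every MDP and compares the output
of an epoch with the candidate $\ts+\Um W$.

\begin{lemma}\label{LemEpoch}
Let $t\geq1$, $\varepsilon\in(0,1]$ and
$n\geq K\geq50\,tH^3/\varepsilon^2$. For any fixed input $\tb$, with
probability at least $1-2D(K+1)e^{-t}$,
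\[
\nrm{\theta_{K+1}-\ts-\Um W}\leq
\varepsilon\big(\nrm{\tb-\ts}+\nrm{\Um W}\big)+H\nrm{g(\Um W)} .
\]
\end{lemma}

\noindent The second, also valid for every MDP, locates the candidate.

\begin{lemma}\label{LemNoise}
We have $\ns\leq H^{3/2}b$. Moreover, for any $\ell>0$, with
probability at least $1-2De^{-\ell}$,
\[
\nrm{\Um W}\leq B(n):=\ns\sqrt{2\ell/n}+Hs\ell/n .
\]
\end{lemma}

\noindent The structural assumptions enter only through the third.

\begin{lemma}\label{LemRadius}
Let $|\mathcal{U}|\geq2$, and assume Setting UNQ or Setting LIP. Then
\emph{(a)} $H\nrm{g(v)}\leq\nrm{v}$ whenever $\nrm{v}\leq\kappa/2$, and
\emph{(b)} $\kappa\leq\min\{s,2\nrm{r}\}$.
\end{lemma}

\noindent Lemma~\ref{LemEpoch} is proved in Section~\ref{SecEpoch}, and
the other two in Appendix~\ref{AppAux}.

\subsection{Completing the proof}

Take $c=2^{25}$, $\varepsilon=1/64$, $t=\log(2DN/\delta)$ and
$\ell=\log(8DM/\delta)$.

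\paragraph{Consequences of the sample size condition:}
Since $D\geq2$, and $\kappa\leq2b$ by Lemma~\ref{LemRadius}(b),
condition~\eqref{EqnSample} forces $N\geq10^6$. It follows that
$\log((16D/\delta)\log N)\leq t\leq4\log(D/\delta)\log N$, and so
\begin{equation}\label{EqnOmega}
\omega:=\frac{tH^3\log N}{N}\leq\frac{4\kappa^2}{c\,b^2}\leq\frac{16}{c}.
\end{equation}
From~\eqref{EqnParams} we read off $1\leq M\leq\log N$ and
$K\geq N/(8\log N)$. Thus $tH^3/K\leq8\omega\leq\varepsilon^2/50$, and
Lemma~\ref{LemEpoch} applies in every epoch. Using $\ell\leq t$,
$\ns\leq H^{3/2}b$ and $s\leq2Hb$, we also get
\begin{equation}\label{EqnInside}
B(N_m)\leq B(K)\leq b(4\sqrt\omega+16\omega)\leq8b\sqrt\omega\leq\kappa/2 .
\end{equation}

\paragraph{The recursion:}
Apply Lemmas~\ref{LemEpoch} and~\ref{LemNoise} to each epoch,
conditionally on the earlier ones. The total failure probability is at
most $M(K+1)\delta/N+\delta/4\leq3\delta/4$. Outside the failure event,
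the bound~\eqref{EqnInside} and Lemma~\ref{LemRadius}(a) give
$H\nrm{g(\Um W)}\leq\nrm{\Um W}\leq B(N_m)$ in epoch $m$. Therefore
\[
\nrm{\tb_{m+1}-\ts}\leq\tfrac1{64}\nrm{\tb_m-\ts}+3B(N_m),
\qquad m=1,\ldots,M .
\]
As $N_m\geq4^{m-M-1}N$, we have $B(N_m)\leq4^{M-m+1}B(N)$. Summing the
geometric series yields
\begin{equation}\label{EqnUnrolled}
\nrm{\tb_{M+1}-\ts}\leq13B(N)+64^{-M}\nrm{\tb_1-\ts}.
\end{equation}

\paragraph{The initial error:}
Lemma~\ref{LemRadius}(b) gives $\kappa^2\leq2bs$, so that
$b\omega^2\leq128s/c^2$ by~\eqref{EqnOmega}. Using
$4^{-M}\leq8H^2t/N$ and $t\leq4\ell\log N$, we bound the last term
of~\eqref{EqnUnrolled} by
\[
\Big(\frac{8H^2t}{N}\Big)^3Hb
=512\,Hb\omega^2\frac{t}{N(\log N)^2}
\leq\frac{2^{18}}{c^2}\cdot\frac{Hs\ell}{N}\leq B(N).
\]
The error is thus at most $14B(N)$, which implies~\eqref{EqnUpper}. \qed

\subsection{Proof of Lemma~\ref{LemEpoch}}\label{SecEpoch}

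Put $v=\Um W$, $\tc=\ts+v$ and $E_k=\theta_k-\tc$. Since
$v=W+\gamma\Pm^{\ps}v$, we have $\T(\tc)=\tc-W+g(v)$. The
update~\eqref{EqnUpdate} can therefore be written as
\[
E_{k+1}=(1-\alpha_k)E_k
+\alpha_k\big\{\That_k(\theta_k)-\That_k(\tc)+\xi_k+\eta+g(v)\big\},
\]
where
\[
\xi_k:=(\That_k-\T)(\tc)-(\That_k-\T)(\tb),
\qquad
\eta:=(\Tbar-\T)(\tb)-(\Tbar-\T)(\ts).
\]

\paragraph{A telescoping bound:}
Define $S_1=0$ and $S_{k+1}=(1-\alpha_k)S_k+\alpha_k\xi_k$, and let
$d_k=\nrm{E_k-S_k}$. Contractivity of $\That_k$ gives
\[
d_{k+1}\leq(1-\alpha_k)d_k
+\alpha_k\big\{\gamma d_k+\nrm{S_k}+\nrm{\eta+g(v)}\big\}.
\]
Because $1/\alpha_k-(1-\gamma)=1/\alpha_{k-1}$, with $\alpha_0=1$, this
says that
$d_{k+1}/\alpha_k\leq d_k/\alpha_{k-1}+\nrm{S_k}+\nrm{\eta+g(v)}$.
Summing over $k$ and using $\alpha_K\leq H/K$, we find
\begin{equation}\label{EqnTelescope}
\nrm{E_{K+1}}\leq\nrm{S_{K+1}}+\frac HK\nrm{E_1}
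+\frac HK\sum_{k=1}^K\nrm{S_k}+H\nrm{\eta}+H\nrm{g(v)} .
\end{equation}

\paragraph{The noise terms:}
We use Hoeffding's inequality in the following form. If the $X_j$ are
independent and centered, each with range of length at most $2A$, then
$|\sum_jp_jX_j|\leq A(2t\sum_jp_j^2)^{1/2}$ except with probability at
most $2e^{-t}$.

The rewards cancel in both $\eta$ and $\xi_k$. Each entry of $\eta$ is
an average of $n$ such variables with $A=\nrm{\tb-\ts}$. Conditionally
on the batch, $\tc$ is fixed, so the $\xi_k$ are independent and
centered, with $A=\nrm{E_1}$. Further, $S_{k+1}=\sum_{j\leq k}p_j\xi_j$
with $p_j=\alpha_j\prod_{i=j+1}^k(1-\alpha_i)$. These weights sum to at
most one, and each is at most $\alpha_k$ because
$\alpha_{i-1}(1-\alpha_i)\leq\alpha_i$. Hence
$\sum_jp_j^2\leq\alpha_k\leq H/k$. By a union bound, with probability
at least $1-2D(K+1)e^{-t}$,
\[
\nrm{\eta}\leq\nrm{\tb-\ts}\sqrt{2t/n}
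\qquad\text{and}\qquad
\nrm{S_{k+1}}\leq\nrm{E_1}\sqrt{2tH/k}\quad\text{for }k=1,\ldots,K .
\]
Let $a=\sqrt{2tH^3/K}\leq\varepsilon/5$. Substituting
into~\eqref{EqnTelescope}, and using $H/K\leq a$ and
$\sum_{k\leq K}k^{-1/2}\leq2\sqrt K$, gives
\[
\nrm{E_{K+1}}\leq4a\nrm{E_1}+a\nrm{\tb-\ts}+H\nrm{g(v)} .
\]
The lemma follows, since $\nrm{E_1}\leq\nrm{\tb-\ts}+\nrm{v}$. \qed

\section{Discussion}\label{SecDiscussion}

We have recovered the lower and upper bounds of~\cite{KXWJ} without a
preliminary worst-case analysis of the algorithm. The one worst-case
variance estimate, $\ns\leq H^{3/2}b$, served only to
verify~\eqref{EqnInside}. In particular, the bound~\eqref{EqnUnrolled}
holds as soon as $K\geq2^{18}tH^3$ and $B(K)\leq\kappa/2$, a
requirement that itself adapts to the variance of the instance.

With a single action the gap is undefined, but $g\equiv0$.
Lemmas~\ref{LemEpoch} and~\ref{LemNoise} then give~\eqref{EqnUnrolled}
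by the same recursion whenever $N/(\log N)^2\geq cH^3\log(2D/\delta)$.
In this degenerate case an initial-error term is unavoidable. Indeed,
with one state and $\sigma_r=0$ we have $\ns=s=0$, while each epoch
multiplies the error by $\alpha_K>0$. Such a term also arises in the
proof in~\cite{KXWJ}, where it is set aside as being of lower order.
Lemma~\ref{LemRadius}(b) is what lets us absorb it when there are
several actions.

It is conjectured in~\cite{KXWJ} that the structural assumptions, and
the dependence of the sample size on $\Delta$ and $L$, can be removed.
We do not settle this question. Lemma~\ref{LemEpoch} does show that the
only term for which we need these assumptions in~\eqref{EqnUnrolled} is
$g(\Um W)$, which does not involve the iterates.

\appendix

\section{Auxiliary lemmas for Theorem~\ref{ThmUpper}}\label{AppAux}

\subsection{Proof of Lemma~\ref{LemNoise}}

Let $\pi$ be optimal. Convexity of the square, applied to
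$\ts=(1-\gamma)(Hr)+\gamma\Pm^\pi\ts$, gives
$(\ts)^2\preceq Hr^2+\gamma(\Pm^\pi\ts)^2$. Consequently,
\[
\varphi^2\preceq
\sigma_r^2\mathbf{1}+\gamma\Pm^\pi[(\ts)^2]-\gamma(\Pm^\pi\ts)^2
\preceq Hb^2\mathbf{1}-(\Id-\gamma\Pm^\pi)[(\ts)^2].
\]
Applying $\Um^\pi$ yields $\Um^\pi\varphi^2\preceq H^2b^2\mathbf{1}$.
No entry of $\Um^\pi$ exceeds $H$, so
$\nu^2(\pi)\preceq H\Um^\pi\varphi^2\preceq H^3b^2\mathbf{1}$.

Each entry of $\Um W$ is the average of $n$ independent copies of a sum
$X+Y$. Here the transition part $X$ is centered with $|X|\leq Hs$, and
the reward part $Y$ is an independent centered Gaussian. Bernstein's
moment bound for $X$, together with~\eqref{EqnNu}, gives
\[
\log\Exs e^{\lambda(X+Y)}\leq\frac{\lambda^2\ns^2}{2(1-|\lambda|Hs/3)}
\qquad\text{whenever }|\lambda|Hs<3 .
\]
By the corresponding tail bound~\cite[Sections 2.4 and 2.8]{BLM13}, the
average exceeds $\ns\sqrt{2\ell/n}+Hs\ell/(3n)$ in absolute value with
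probability at most $2e^{-\ell}$. A union bound over the $D$ entries
finishes the proof. \qed

\subsection{Proof of Lemma~\ref{LemRadius}}

We first show that $\ps(x)$ is the only maximizer of $\ts(x,\cdot)$ at
each reachable state $x$. In Setting UNQ this is immediate. In Setting
LIP, suppose that $u$ is a second maximizer, and let $v$ equal $a>0$ at
$(x,u)$ and zero elsewhere. Then~\eqref{EqnLip} gives
$aP_z(x)\leq La^2$ for all $z$, which fails for small $a$. So in both
settings a policy is optimal exactly when it agrees with $\ps$ on the
reachable states, and then $\Pm^\pi=\Pm^{\ps}$.

\paragraph{Part (a):}
Let $\pi$ be greedy for $\ts+v$. Then
\[
g(v)+(\ts-r-\gamma\Pm^\pi\ts)=\gamma(\Pm^\pi-\Pm^{\ps})v ,
\]
and both terms on the left are non-negative. If $\nrm{v}\leq\Delta/2$,
the right side has norm less than $\Delta$. Hence $\pi$ is optimal, the
right side vanishes, and $g(v)=0$. Otherwise we are in Setting LIP with
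$\nrm{v}\leq1/(LH)$, and $\nrm{g(v)}\leq L\nrm{v}^2\leq\nrm{v}/H$.

\paragraph{Part (b):}
Let $x$ minimize $\Vs$ over the reachable states, and pick
$u\neq\ps(x)$. Changing $\ps(x)$ to $u$ produces a non-optimal policy,
so $\Delta\leq\Vs(x)-\ts(x,u)\leq s$. By the choice of $x$, we have
$\ts(x,u)\geq-\nrm{r}+\gamma\Vs(x)$. Hence also
$\Delta\leq(1-\gamma)\Vs(x)+\nrm{r}\leq2\nrm{r}$.

In Setting LIP, take $a>s$, and let $v$ equal $-a$ at every pair
$(y,\ps(y))$ and zero elsewhere. A greedy policy for $\ts+v$ differs
from $\ps$ at every state, so~\eqref{EqnLip} reads $a\leq La^2$.
Letting $a$ decrease to $s$ gives
$1/(LH)\leq s/H\leq\min\{s,2\nrm{r}\}$. \qed

\begin{thebibliography}{KXWJ21}

\bibitem[AMK13]{AMK13}
M.~G. Azar, R.~Munos, and H.~J. Kappen, \emph{Minimax PAC bounds on the
sample complexity of reinforcement learning with a generative model},
Machine Learning \textbf{91} (2013), 325--349.

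\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
inequalities: A nonasymptotic theory of independence}, Oxford
University Press, 2013.

\bibitem[BM24]{BM24}
M.~Boveiri and P.~Mohajerin Esfahani, \emph{Variance-reduced cascade
Q-learning: Algorithms and sample complexity}, arXiv:2408.06544, 2024.

\bibitem[CL15]{CL15}
T.~T. Cai and M.~G. Low, \emph{A framework for estimation of convex
functions}, Statistica Sinica \textbf{25} (2015), 423--456.

\bibitem[KPR+20]{KPR20}
K.~Khamaru, A.~Pananjady, F.~Ruan, M.~J. Wainwright, and M.~I. Jordan,
\emph{Is temporal difference learning optimal? An instance-dependent
analysis}, arXiv:2003.07337, 2020.

\bibitem[KXWJ21]{KXWJ}
K.~Khamaru, E.~Xia, M.~J. Wainwright, and M.~I. Jordan,
\emph{Instance-optimality in optimal value estimation: Adaptivity via
variance-reduced $Q$-learning}, arXiv:2106.14352. All comparisons refer
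to the version of June 2021.

\bibitem[LYL+23]{LYL23}
X.~Li, W.~Yang, J.~Liang, Z.~Zhang, and M.~I. Jordan, \emph{A
statistical analysis of Polyak--Ruppert averaged Q-learning}, AISTATS,
2023; arXiv:2112.14582.

\bibitem[MKW+22]{MKW22}
W.~Mou, K.~Khamaru, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan,
\emph{Optimal variance-reduced stochastic approximation in Banach
spaces}, arXiv:2201.08518, 2022.

\bibitem[PB79]{PB79}
M.~L. Puterman and S.~L. Brumelle, \emph{On the convergence of policy
iteration in stationary dynamic programming}, Mathematics of Operations
Research \textbf{4} (1979), 60--69.

\bibitem[SWW+18]{SWW18}
A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye, \emph{Near-optimal
time and sample complexities for solving Markov decision processes with
a generative model}, Advances in Neural Information Processing Systems,
2018.

\bibitem[Tsi94]{Tsi94}
J.~N. Tsitsiklis, \emph{Asynchronous stochastic approximation and
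$Q$-learning}, Machine Learning \textbf{16} (1994), 185--202.

\bibitem[Wai09]{Wai09}
M.~J. Wainwright, \emph{Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming
(Lasso)}, IEEE Transactions on Information Theory \textbf{55} (2009),
2183--2202.

\bibitem[Wai19a]{Wai19a}
M.~J. Wainwright, \emph{Stochastic approximation with cone-contractive
operators: Sharp $\ell_\infty$-bounds for $Q$-learning},
arXiv:1905.06265, 2019.

\bibitem[Wai19b]{Wai19b}
M.~J. Wainwright, \emph{Variance-reduced $Q$-learning is minimax
optimal}, arXiv:1906.04697, 2019.

\end{thebibliography}

\end{document}
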